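# On the rarity of stable stationary points in mean field landscapes.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We prove, without computing any complexity, that large populations of stationary points are dominated by marginal ones. For a smooth rotation invariant energy on a product of spheres, built from finitely many Gaussian tensors, consider the stationary points of a given index with a fixed Hessian gap. In a typical sample they are either bounded in number, or exponentially fewer than those with any smaller fixed gap. The same alternative holds for isolated wells of extensive depth in Ising spin glasses, in empirical risks with Gaussian data and Lipschitz loss, and in diluted models. For the TAP free energy of any finite Gaussian Ising mixture, at any temperature and field, if the minima are exponentially many then only an exponentially small fraction of them has a fixed gap.

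## 1. Introduction.

The energy of a mean field disordered system of size $N$ often has exponentially many stationary points. When these have been counted, the most numerous minima have repeatedly turned out to be *marginal*: the lowest eigenvalue of their Hessian vanishes as $N\to\infty$.

For the $p$-spin spherical model, Cavagna, Giardina and Parisi [1] computed the complexity $\Sigma_k(E)$ of the stationary points of index $k$ and energy $E$. These functions increase with $E$ and meet at the threshold energy, where the gap of the Hessian closes. The authors observed that the Morse theorem requires them to meet. In the SK model the solutions of the TAP equations [2,3] are marginal in a different way, through a single isolated eigenvalue [4–6]. Marginality has been linked to the fragility of the states under small perturbations [7].

This knowledge is obtained model by model, from the Kac–Rice formula. For the pure spherical model the computation is rigorous, both on average [8] and for typical samples [9]. For other landscapes the rigorous results mostly concern average counts or atypical samples [10–12], while typical samples are studied with replicas [13]. We know of no general theorem which explains the common outcome. Topology alone cannot provide one, since a smooth function may have exponentially many minima, all with a gap.

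Our purpose is to prove such a theorem for symmetric models with Gaussian or diluted disorder. We show that stable states are either bounded in number, or exponentially outnumbered by slightly less stable ones. The statement concerns single samples, and it applies to models whose complexity is unknown. Stability is measured by the Hessian gap in smooth spherical models, and by the depth of an isolated well in the other models. For the Ising TAP free energy we recover the statement about the Hessian, up to a subexponential number of exceptions.

The proof follows the states while the disorder is slowly renewed. If relaxing the stability condition did not increase their number exponentially, many states would survive until the initial disorder is forgotten. A survivor must be close to a low degree function of the new disorder which respects the symmetry of the model. These functions form a space of bounded dimension, which has room for only boundedly many distinct states.

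Two ideas are taken from the work of Huang and Sellke on the hardness of finding stable optima [14]: following a stable optimum along a chain of correlated Hamiltonians, and using reversibility to pass from one step of the chain to many. The reduction to invariant polynomials is familiar from the study of low degree algorithms [15].

## 2. The models and the results.

We consider four classes of models. In each there are a disorder $g$, a compact configuration space $\mathcal C$, an energy density $f(x;g)$ and a group $G$, with $f(\sigma x;\sigma g)=f(x;g)$ for $\sigma\in G$. The Euclidean norm is $|\cdot|$. Constants do not depend on $N$, and $N$ is always large enough.

**(a) Smooth spherical models.** Fix finitely many spaces $\mathbb R^{N_i}$, with $N_i$ of order $N$, and let $G=\prod_iSO(N_i)$. The disorder is a fixed finite list of independent standard Gaussian tensors, each index of which runs over one of these spaces. The injective norm of a tensor is its maximum on products of unit vectors. Let $\|g\|$ be the largest injective norm in the list, divided by $\sqrt N$.

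The space $\mathcal C$ is a product of a fixed number of unit spheres. Each lies in a sum of a fixed number of copies of the $\mathbb R^{N_i}$ and of $\mathbb R$, where $G$ acts trivially on $\mathbb R$. The function $f$ is any invariant function with the following regularity. Extend it so that it is constant in each radial direction, for radii in $[1/2,2]$. For every $B$ there is $C$ such that, if $\|g\|,\|g'\|\le B$,

$$\|\nabla^jf(\cdot\,;g)\|_{op}\le C\quad(j\le3),\qquad \|\nabla^jf(\cdot\,;g)-\nabla^jf(\cdot\,;g')\|_{op}\le C\|g-g'\|\quad(0\le j\le2).\tag{2.1}$$

This class contains all finite spherical mixtures, with fields, planted signals or several species. It also contains smooth functions of several such energies, and random least squares problems such as $N^{-1}\sum_{\mu\le\alpha N}(\langle g_\mu,x^{\otimes p}\rangle-v)^2$.

**(b) Ising models.** Here $G=S_N$ and

$$H(m)=\sum_{p=1}^{\bar p}c_pN^{-(p-1)/2}\langle g^{(p)},m^{\otimes p}\rangle+h\sum_im_i,\qquad \xi(q)=\sum_pc_p^2q^p ,$$

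where the $g^{(p)}$ are independent standard Gaussian tensors. The temperature is absorbed in $c_p$ and $h$. The TAP free energy is

$$F(m)=\sum_i\varphi(m_i)-H(m)-\frac N2\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big],\qquad q=\frac{|m|^2}N,\tag{2.2}$$

with $\varphi(u)=\frac{1+u}2\log\frac{1+u}2+\frac{1-u}2\log\frac{1-u}2$. We take $f=-H/N$ on $\{\pm1\}^N$ or $f=F/N$ on $[-1,1]^N$, in the variable $x=m/\sqrt N$.

**(c) Empirical risks.** Let $M=\lfloor\alpha N\rfloor$, let $g$ be a standard Gaussian matrix with rows $(a_\mu,z_\mu)\in\mathbb R^N\times\mathbb R$, and fix a unit vector $v$. For unit vectors $x_1,\dots,x_p$ and a fixed Lipschitz function $\psi$, put

$$f=\frac1M\sum_{\mu\le M}\psi(a_\mu\cdot x_1,\dots,a_\mu\cdot x_p,a_\mu\cdot v,z_\mu).$$

Here $G=SO(N-1)\times S_M$, and the rotations fix $v$.

**(d) Diluted models.** The disorder consists of $M=\lfloor\alpha N\rfloor$ independent clauses. Each has $p$ independent uniform sites and an independent label $J$, drawn from a fixed law on a finite set. Put $f=N^{-1}\sum_{\rm clauses}\psi(s_{i_1},\dots,s_{i_p};J)$, with $\psi$ fixed, $s\in\{\pm1\}^N$ and $x=s/\sqrt N$. Here $G=S_N\times S_M$. Random satisfiability is an example.

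In class (a), let $\mathcal N_k(\gamma,I)$ be the number of stationary points of index $k$, with energy density in the interval $I$, whose Hessian has no eigenvalue in $(-\gamma,\gamma)$. Let $I^\epsilon$ be the closed $\epsilon$-neighbourhood of $I$.

**Theorem 1.** *Fix a model of class (a), $0<\gamma'<\gamma$ and $\epsilon>0$. There are $K$ and $c>0$ such that, for every $k$ and $I$, with probability at least $1-e^{-cN}$,*

$$\mathcal N_k(\gamma,I)\le\max\big\{K,\ e^{-cN}\mathcal N_k(\gamma',I^\epsilon)\big\}.\tag{2.3}$$

Take $k=0$ and $I=\mathbb R$. If the sample has $\mathcal N$ minima, the fraction with gap $\gamma$ is at most $K/\mathcal N+e^{-cN}$. Hence almost all minima are marginal as soon as their number diverges. Moreover, the existence of $K+1$ minima with gap $\gamma$ implies that of exponentially many with gap $\gamma'$. The term $K$ is needed, since in a strong field there is a single stable minimum.

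The second result requires no derivatives. A *well* of width $u>0$ and depth $b>0$ is a nonempty closed set $Z\subset\mathcal C$, of diameter at most $u$, such that

$$f(y)\ge\min_Zf+b\qquad\text{for all }y\in\mathcal C\setminus Z\text{ with dist}(y,Z)\le30u.\tag{2.4}$$

Its *bottom* is the set of minimizers of $f$ in $Z$. Let $\mathcal W(u,b)$ be the number of distinct bottoms.

**Theorem 2.** *Fix a model of any of the classes (a)–(d), $u>0$ and $0<b'<b$. There are $K$ and $c>0$ such that, with probability at least $1-e^{-cN}$,*

$$\mathcal W(u,b)\le\max\big\{K,\ e^{-cN}\mathcal W(u,b')\big\}.\tag{2.5}$$

*The same holds if both sides count only wells contained in a given $G$-invariant Borel set.*

The TAP free energy does not satisfy (2.1), so a gap of its Hessian does not immediately give a well. Let $\mathcal N$ be the number of local minima of $F$ in $(-1,1)^N$, and let $\mathcal N(\gamma)$ count those with $\nabla^2F\succeq\gamma$.

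**Theorem 3.** *Fix a model of class (b) and $\gamma,\epsilon>0$. There is $c>0$ such that, with probability at least $1-e^{-cN}$,*

$$\mathcal N(\gamma)\le e^{\epsilon N}+e^{-cN}\mathcal N.\tag{2.6}$$

*The same holds if both counts are restricted by Plefka's condition [16],*

$$x_P(m)=1-\xi''(q)\,\frac1N\sum_i(1-m_i^2)^2>0 .$$

## 3. A general counting principle.

All three theorems follow from one statement, in which the energy does not appear. Fix $A\ge1$ and a compact group $G$, which may depend on $N$. The disorder is of one of two kinds.

*Gaussian.* It is a standard Gaussian vector of a Euclidean space $W$, on which $G$ acts orthogonally. We put $D(g,g')=\|g-g'\|$, where $\|\cdot\|$ is an invariant seminorm with $\|g\|\le|g|/\sqrt N$ and $\mathbb E\|g\|\le A$. By Gaussian concentration, $\|g\|\le2A$ with probability at least $1-e^{-N/2}$.

*Discrete.* It consists of $M\ge N/A$ slots, filled with i.i.d. letters of a finite alphabet $\mathcal A$, which may depend on $N$. The group permutes the slots and relabels the letters, preserving their law. We let $D(g,g')$ be the fraction of slots where $g$ and $g'$ differ, and we put $W=\mathbb R^M\otimes\mathbb R^{\mathcal A}$.

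The group also acts orthogonally on a space $V$, with $\dim V\le AN$. The states lie in an invariant set $X\subset\{x\in V:|x|\le A\}$. We make two hypotheses.

**(H1)** There is a set $\Omega^0$ of disorders, of probability $1-o(1)$, with the following property. For every $\theta>0$ there is $\ell$ such that each element of $G$ is a product of at most $\ell$ elements $\sigma$ satisfying $|\sigma x-x|\le\theta$ on $X$ and $D(\sigma g,g)\le\theta$ on $\Omega^0$.

**(H2)** For each $j\ge0$, the space of invariant vectors of $V\otimes W^{\otimes j}$ has bounded dimension as $N\to\infty$.

An *$(r,\delta)$-ladder* is a family of sets $\mathcal S_0(g)\subset\dots\subset\mathcal S_5(g)\subset X$, defined for all $g$, such that $\mathcal S_s(\sigma g)=\sigma\mathcal S_s(g)$ and:

**(L1)** Distinct points of $\mathcal S_5(g)$ are at distance at least $25r$.

**(L2)** If $D(g,g')\le\delta$ and $s\le4$, every $x\in\mathcal S_s(g)$ is within distance $r$ of a point of $\mathcal S_{s+1}(g')$.

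By (L1), the continuation in (L2) is unique, is injective, and is the identity when $g'=g$. We assume that the graphs of the $\mathcal S_s$ are projections of Borel sets, as they are in our applications, so that all counts are measurable.

**Theorem 4.** *Assume (H1) and (H2), and fix $r,\delta>0$. There are $K$, $c>0$ and $N_0$ such that, for $N\ge N_0$, every $(r,\delta)$-ladder satisfies*

$$|\mathcal S_0(g)|\le\max\big\{K,\ e^{-cN}|\mathcal S_5(g)|\big\}$$

*with probability at least $1-e^{-cN}$.*

Let us check the hypotheses for our models, taking for $X$ the convex hull of $\mathcal C$. In each case $G$ contains a product of alternating groups which permutes the coordinate bases of $V$ and $W$. For large $N$, an orbit on the basis of $V\otimes W^{\otimes j}$ is determined by finitely many labels and by the pattern of coincidences among boundedly many indices. This proves (H2).

For (H1), recall that a rotation is the $\ell$-th power of a rotation $\sigma$ with $\|\sigma-1\|_{op}\le\pi/\ell$. A permutation of $N$ points is a product of fewer than $N$ transpositions. It is therefore a product of $O(1/t)$ permutations, each moving at most a fraction $t$ of the points.

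In the Gaussian classes, let $\Omega^0$ be the event that all injective norms are at most $C\sqrt N$. By the usual net argument these norms have mean $O(\sqrt N)$, and for large $C$ the event has probability at least $1-e^{-N}$. Small rotations move both $x$ and $g$ by $O(1/\ell)$, which settles class (a). In classes (b) and (c) we use respectively

$$\|g\|=\frac1{\sqrt N}\max_p\sup_{x_1,\dots,x_p\in X}|\langle g^{(p)},x_1\otimes\dots\otimes x_p\rangle|,\qquad \|g\|=\frac1{\sqrt{MN}}\sup_{|y|\le1}\sum_\mu|(gy)_\mu| .$$

By the Cauchy–Schwarz inequality, a permutation moving a fraction $t$ of the sites or rows moves $x\in X$ and $g\in\Omega^0$ by $O(\sqrt t)$.

In class (d), let $\Omega^0$ be the event that the squared degrees of the sites sum to at most $CN$. This sum has mean and variance $O(N)$, so for large $C$ the event has probability $1-o(1)$. On it, any $tN$ sites meet $O(\sqrt t\,N)$ clauses, and (H1) follows.

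## 4. Long-lived states.

We may assume that $\delta\le1$ and, in the Gaussian case, that $\|g\|\le2A$ on $\Omega^0$. Choose $\rho\in(0,1)$, an even integer $n$, and $a$ such that

$$2A\sqrt{2(1-\rho)}\le\delta,\qquad 2A\rho^n\le\delta,\qquad a=\frac{\delta^2}{8A}.\tag{4.1}$$

Starting from $g^0=g$, we renew the disorder in $n$ steps, using an independent noise $\zeta=(\zeta^1,\dots,\zeta^n)$.

In the Gaussian case the $\zeta^j$ are standard Gaussian and $g^j=\rho g^{j-1}+\sqrt{1-\rho^2}\,\zeta^j$. Let $g^\infty(\zeta)$ be the value of $g^n$ obtained from $g^0=0$.

In the discrete case $\zeta^j$ assigns to each slot a fresh letter and a coin. The slot adopts the fresh letter with probability $1-\rho$. Let $g^\infty(\zeta)$ be the value of $g^n$ obtained when $g^0$ consists of the fresh letters of $\zeta^1$.

In both cases the construction commutes with $G$, and $g\mapsto g^j$ does not increase $D$. Call two noises *close* if they give, for every $g$, values of $g^1,\dots,g^n,g^\infty$ within distance $\delta$ of each other. We need four facts.

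**(R1)** For random $g$, the pair $(g,g^1)$ is exchangeable, and $D(g,g^1)\le\delta$ with probability $1-o(1)$.

**(R2)** Uniformly in $g\in\Omega^0$, we have $D(g^n,g^\infty)\le\delta$ with probability $1-o(1)$.

**(R3)** A $\rho$-correlated copy $\zeta'$ of $\zeta$ is close to $\zeta$ with probability $1-o(1)$. In the discrete case $\zeta'$ is obtained by redrawing the whole noise of each slot with probability $1-\rho$.

**(R4)** If a set of noises has probability at least $e^{-aN}$, then with probability at least $1-e^{-aN}$ the noise is close to one of its elements. The same holds for a set of disorders and the relation $D\le\delta$.

In the discrete case, (R1)–(R3) follow from the law of large numbers, since $1-\rho$ and $\rho^n$ are at most $\delta/2$. In the Gaussian case $g^n-g^\infty=\rho^ng$, and the differences in (R1) and (R3) are standard Gaussian vectors multiplied by at most $\sqrt{2(1-\rho)}$.

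For (R4) we use the concentration inequalities [17]

$$\mathbb P(\mathcal B)\,\mathbb P\big(\text{dist}(\cdot,\mathcal B)\ge t\big)\le e^{-t^2/4}\quad\text{and}\quad\le e^{-t^2/M}.$$

The first holds for a standard Gaussian measure and the Euclidean distance. The second holds for a product of $M$ probability spaces and the Hamming distance. Take $t=\delta\sqrt N$ and $t=\delta M$ respectively. Each $g^j$ is a 1-Lipschitz function of $\zeta$ for these distances, and so is $g^\infty$.

A *track of level $s\le5$* along a sequence of disorders $g^0,\dots,g^n$ is a sequence $x_j\in\mathcal S_s(g^j)$ with $|x_{j+1}-x_j|\le2sr$. Tracks have two properties.

*Uniqueness.* Two tracks along the same sequence which agree at one time agree at all times. Indeed, their points at an adjacent time are within distance $20r$, and (L1) applies.

*Continuation.* If every disorder in the sequence is moved by at most $\delta$, then (L2) turns a track of level $s\le4$ into a track of level $s+1$. Every point moves by at most $r$, and it stays fixed if its disorder is unchanged.

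We call $x\in\mathcal S_2(g)$ *long-lived* if, with probability at least $e^{-aN}$ over the noise, a track of level 2 along $g^0,\dots,g^n$ starts from $x$.

**Proposition 5.** *There is $K_0$, independent of $N$ and of the ladder, such that every $g\in\Omega^0$ has at most $K_0$ long-lived states.*

*Proof.* Let $x$ be long-lived. By (R4) and continuation, a track of level 3 starts from $x$ with probability $1-o(1)$. By (R2) we may replace its last disorder by $g^\infty$. Thus, on a set $\mathcal B$ of noises of probability $1-o(1)$, a track of level 4 starts from $x$ along

$$\mathbf g(g,\zeta)=(g,g^1,\dots,g^{n-1},g^\infty(\zeta)).$$

Let $Y_x(\zeta)$ be its endpoint, and put $Y_x=0$ outside $\mathcal B$. All the errors $o(1)$ below are uniform in $g$, in $x$ and in the ladder. We write $\|\cdot\|_2$ for the $L^2$ norm over the noise.

*Different states have distant endpoints.* If $y\ne x$ is also long-lived, the two tracks end at different points, by uniqueness. Hence

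$$\|Y_x-Y_y\|_2\ge25r-o(1).\tag{4.2}$$

*The endpoint has low degree.* Take $\zeta'$ as in (R3). With probability $1-o(1)$ the two noises are close and both lie in $\mathcal B$. The continuation of the track for $\zeta$ starts from $x$, so it is the track for $\zeta'$. Therefore

$$\mathbb E|Y_x(\zeta)-Y_x(\zeta')|^2\le r^2+o(1).$$

Expand $Y_x=\sum_jY^{(j)}$ by degree. We use the Hermite expansion in the Gaussian case, and the Efron–Stein expansion over slots in the discrete case [18]. The left side equals $2\sum_j(1-\rho^j)\|Y^{(j)}\|_2^2$. Since $\rho^n\le1/2$,

$$\sum_{j>n}\|Y^{(j)}\|_2^2\le r^2+o(1).\tag{4.3}$$

*The endpoint respects the symmetry.* The formula $(U_\sigma Y)(\zeta)=\sigma Y(\sigma^{-1}\zeta)$ defines an orthogonal representation of $G$ which preserves the degree. Let $\sigma$ be one of the factors in (H1), for $\theta=\min(r,\delta)$. With probability $1-o(1)$, both $\zeta$ and $\sigma^{-1}\zeta$ lie in $\mathcal B$.

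Apply $\sigma$ to the track for $\sigma^{-1}\zeta$. We obtain a track along $\mathbf g(\sigma g,\zeta)$, from $\sigma x$ to $(U_\sigma Y_x)(\zeta)$. Since $D(\sigma g,g)\le\delta$, we can continue it to $\mathbf g(g,\zeta)$. Its endpoint does not move, because $g^\infty$ does not depend on $g$. Its new starting point is within $2r$ of $x$, hence equals $x$. By uniqueness, $(U_\sigma Y_x)(\zeta)=Y_x(\zeta)$.

Thus $\|U_\sigma Y_x-Y_x\|_2=o(1)$. Every element of $G$ is a product of at most $\ell$ such factors, so the triangle inequality gives

$$\sup_{\sigma\in G}\|U_\sigma Y_x-Y_x\|_2=o(1).\tag{4.4}$$

Now average $Y_x$ over $G$ and keep the degrees up to $n$. Call the result $\bar Y_x$. By (4.3) and (4.4),

$$\|Y_x-\bar Y_x\|_2\le r+o(1).\tag{4.5}$$

The function $\bar Y_x$ is given by an equivariant polynomial of degree at most $n^2$ on $2n$ copies of $W$. In the discrete case the variables are the indicators of the values of the coin and the letter, for each slot and step. By (H2), these functions lie in a space of bounded dimension $d_*$.

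The $\bar Y_x$ have norm at most $A$. By (4.2) and (4.5), their mutual distances are at least $22r$. A comparison of volumes bounds their number by $K_0=\lceil(1+A/r)^{d_*}\rceil$. ∎

## 5. Exponential growth of the number of states.

Proposition 5 says that nearly every state is lost when the disorder is renewed. We now show that this loss requires an exponentially larger supply of less stable states.

*Proof of Theorem 4.* Put $K=4K_0$ and $c=a/(2n)$. For $L>K$, consider the event

$$\mathcal E_L=\big\{L\le|\mathcal S_0|<2L,\quad|\mathcal S_3|\le2Le^{cN}\big\}.$$

We claim that $\mathbb P(\mathcal E_L)<e^{-aN}$. Suppose not. By (R4) there is an event $\mathcal F\subset\Omega^0$, of probability $1-o(1)$, each element of which is within $\delta$ of an element of $\mathcal E_L$. Applying (L2) in both directions, we get

$$|\mathcal S_1(g)|\ge L,\qquad|\mathcal S_2(g)|\le2Le^{cN}\qquad(g\in\mathcal F).\tag{5.1}$$

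Let $\mathcal X$ be the set of pairs $(g,x)$ such that $g\in\mathcal F$ and $x\in\mathcal S_2(g)$ is not long-lived. Define a measure and an operator on $\mathcal X$ by

$$\int\phi\,d\nu=\mathbb E\sum_{x:\,(g,x)\in\mathcal X}\phi(g,x),\qquad (Q\phi)(g,x)=\mathbb E\Big[\sum_{\substack{x':\,(g^1,x')\in\mathcal X\\|x-x'|\le r}}\phi(g^1,x')\ \Big|\ g\Big].$$

The last sum has at most one term, and $(g,g^1)$ is exchangeable. Hence $Q$ is a self-adjoint contraction of $L^2(\nu)$. By (5.1), $\nu(\mathcal X)\le2Le^{cN}$.

By (R1), with probability at least $1/2$ both $g$ and $g^1$ lie in $\mathcal F$ and $D(g,g^1)\le\delta$. Then $\mathcal S_1(g)$ continues injectively into $\mathcal S_2(g^1)$. At most $2K_0$ of the resulting pairs contain a long-lived state. So

$$\langle1,Q1\rangle\ge\tfrac12(L-2K_0)\ge L/4 .$$

Since $n$ is even, Jensen's inequality for the spectral measure of $Q$ gives

$$\frac{\langle1,Q^n1\rangle}{\nu(\mathcal X)}\ge\Big(\frac{\langle1,Q1\rangle}{\nu(\mathcal X)}\Big)^n\ge8^{-n}e^{-aN/2}.\tag{5.2}$$

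On the other hand, $Q^n1(g,x)$ is at most the probability that a track of level 2 starts from $x$. This is less than $e^{-aN}$ on $\mathcal X$, which contradicts (5.2) for large $N$. The claim follows.

By (L1), $|\mathcal S_0|\le(1+A/r)^{AN}$. The event on which the theorem fails is therefore covered by $O(N)$ events $\mathcal E_L$, with $L=2^j(K+1)$. Its probability is $O(N)e^{-aN}\le e^{-cN}$. ∎

It remains to construct ladders. In the Gaussian classes we take $\delta\le1$ and declare $\mathcal S_s(g)$ empty when $\|g\|>2A+s$. This is compatible with (L2), and it affects only an event of probability at most $e^{-N/2}$.

*Proof of Theorem 1.* Let $\eta=\min(\gamma-\gamma',\epsilon)/5$. Let $\mathcal S_s(g)$ consist of the stationary points of index $k$ with gap at least $\gamma-s\eta$ and energy in $I^{s\eta}$.

Add to the radial extension of $f$ a term $\frac\gamma2(|y_i|-1)^2$ for each sphere, and call the result $\tilde f$. Its stationary points are those of $f$, and its Hessian there has only the additional eigenvalues $\gamma$. It satisfies (2.1), with a constant $C$ corresponding to $B=2A+5$.

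Let $x\in\mathcal S_s(g)$ have Hessian $\mathcal H$, so that $\|\mathcal H^{-1}\|\le1/\gamma'$. Choose $r$ with $25r\le\min(1/2,\gamma'/(2C))$ and $Cr\le\eta/2$. For $|y-x|\le25r$, Taylor's formula gives $|\nabla\tilde f(y;g)|\ge\gamma'|y-x|/2$. This proves (L1).

Next choose $\delta$ with $C\delta\le\min(\gamma'r/4,\eta/2)$. If $D(g,g')\le\delta$, the map

$$y\mapsto y-\mathcal H^{-1}\nabla\tilde f(y;g')$$

is $\frac12$-Lipschitz on the ball of radius $r$ around $x$, and it moves $x$ by at most $r/4$. So it has a fixed point in this ball, which is a stationary point for $g'$. Its energy and Hessian differ from those of $x$ by at most $C(r+\delta)\le\eta$. This proves (L2), and Theorem 4 gives (2.3). ∎

Suppose in particular that $\mathcal C$ is the sphere of $\mathbb R^N$, that $G=SO(N)$, and that all tensors have even order. Then the spaces in (H2) vanish for large $N$, so $\bar Y_x=0$. Since $\|Y_x\|_2=1-o(1)$, equation (4.5) excludes long-lived states, and we can take $K=0$. In such models one stable stationary point already implies exponentially many.

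*Proof of Theorem 2.* Represent each bottom by the point of its convex hull nearest to the origin. Let $\mathcal S_s(g)$ consist of these points, for the wells of width $u$ and depth $b-s(b-b')/5$ contained in the given invariant set. Take $r=u$.

Suppose that two bottoms contain points at distance at most $29u$. Then each bottom lies within $30u$ of the other well. By (2.4) they have the same energy and each contains the other. Distinct bottoms therefore have representatives at distance at least $27u$, which is (L1).

In all four classes $|f(x;g)-f(x;g')|\le CD(g,g')$ on the relevant disorders. Choose $2C\delta\le(b-b')/5$. If $D(g,g')\le\delta$, a well $Z$ for $g$ is still a well for $g'$, with depth reduced by at most $2C\delta$. The old and new representatives lie in the convex hull of $Z$, so they are within distance $u$. This is (L2), and Theorem 4 gives (2.5). ∎

## 6. The Hessian spectrum of the TAP free energy.

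We now prove Theorem 3. The difficulty is that changing a few magnetizations can change the Hessian by a large amount. We shall see that this creates only boundedly many small eigenvalues. As a consequence, a minimum with a gap is surrounded by a well on one of boundedly many scales.

Write $F=\sum_i\varphi(m_i)+\Psi(m)$, $w=\xi''(q)$ and $\bar w=\xi''(1)$. Then $\nabla^2\Psi=w(1-q)-\nabla^2H$, plus a multiple of $mm^T$. On $\Omega^0$, throughout the cube,

$$\|\nabla^2\Psi(m)\|\le C_0,\qquad\|\nabla^2\Psi(m)-\nabla^2\Psi(m')\|\le C_0|m-m'|/\sqrt N.\tag{6.1}$$

We may assume $\gamma\le1$. Put $z_0=1+2\sqrt{\bar w}$ and $\kappa=\gamma/(32z_0)$, and fix

$$\Lambda\ge\max\big\{C_0+1+2C_0^2/\gamma,\ (1+\bar w)^2/\kappa\big\}.$$

For $d\in[1,\Lambda]^N$, define

$$\mathcal H(m,d)=\text{diag}(d)+\nabla^2\Psi(m),\qquad\Gamma(z)=z+w\Big(1-q-\frac1N\sum_i\frac1{d_i-z}\Big),\qquad\Gamma^*(m,d)=\sup_{z\le1/2}\Gamma(z).$$

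The function $\Gamma$ is concave to the left of the $d_i$. Both $\mathcal H$ and $\Gamma^*$ are Lipschitz in $(m,d)$ for the supremum norm.

Let $d_i(m)=\min\{(1-m_i^2)^{-1},\Lambda\}$ be the truncation of $\varphi''(m_i)$. For $d=d(m)$ we have $-\kappa\le\Gamma(0)\le0$. Moreover,

$$\nabla^2F(m)\succeq\gamma\quad\Longrightarrow\quad\mathcal H(m,d(m))\succeq\gamma/2.\tag{6.2}$$

To see this, split a vector into its part $v_2$ on the truncated sites and the rest $v_1$. The quadratic form is at least $\gamma|v_1|^2-2C_0|v_1||v_2|+(\Lambda-C_0)|v_2|^2$, and (6.2) follows from the choice of $\Lambda$.

The first part of the next lemma rests on the fact that $k$ outlying eigenvalues have a cost proportional to $k$. This is the mechanism found in [1]. It was used uniformly over configurations by Subag [19].

**Lemma 6.** *There is $k_0$ such that, with probability at least $1-3e^{-N}$, the bounds (6.1) and the following statements hold for all $m$ and $d$.*

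*(i) $\mathcal H(m,d)$ has at most $k_0$ eigenvalues below $\Gamma^*(m,d)-\kappa/2$.*

*(ii) If $\mathcal H(m,d(m))\succeq\gamma/2$, then $\Gamma^*(m,d(m))\ge2\kappa$.*

*Proof.* (i) Fix $(m,d)$. On $m^\perp$, the matrix $\nabla^2H(m)$ is a GOE matrix with off-diagonal variance $w/N$. For unit vectors $v\perp m$, the increments of $v^T\nabla^2Hv$ have variance at most those of $2\sqrt{w/N}\,\eta\cdot v$, where $\eta$ is standard Gaussian. By the Sudakov–Fernique inequality [20], the mean of the lowest eigenvalue of $\mathcal H$ on $m^\perp$ is at least

$$z+w(1-q)+\mathbb E\min_{v\in\mathbb R^N}\Big[\sum_i(d_i-z)v_i^2-2\sqrt{w/N}\,\eta\cdot v\Big]=\Gamma(z)$$

for every $z\le1/2$.

The average of the $k$ lowest eigenvalues on $m^\perp$ is a $\sqrt{2w/(kN)}$-Lipschitz function of standard Gaussian variables. So the $k$-th eigenvalue lies below $\Gamma^*-\kappa/4$ with probability at most $e^{-c_1kN}$, where $c_1>0$ is independent of $k$.

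Take a grid of $e^{O(N)}$ pairs $(m,d)$, fine enough that rounding to it changes $\mathcal H$ and $\Gamma^*$ by at most $\kappa/8$. For $k$ large, a union bound and interlacing prove (i).

(ii) Let $\chi(\lambda)=\min\{1,(\gamma/2-\lambda)_+\}$. We claim that there is $\theta_0>0$ such that

$$\Gamma^*(m,d(m))\le\tfrac52\kappa\quad\Longrightarrow\quad\mathbb E\,N^{-1}\text{Tr}\,\chi\big(\mathcal H(m,d(m))\big)\ge\theta_0.\tag{6.3}$$

Otherwise there is a sequence satisfying the left side along which the expectation tends to zero. We may assume that $q$ converges and that the empirical law of the $d_i$ tends to a law $\mu$. We keep the name $\Gamma$ for the limiting function.

By Pastur's theorem [21], the spectral law of $\mathcal H$ converges to a law whose Stieltjes transform satisfies

$$S(\lambda)=\int\frac{d\mu(u)}{u-z(\lambda)},\qquad z(\lambda)=\lambda-w(1-q)+wS(\lambda),\qquad\text{Im}\,\lambda>0 .$$

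This law is supported in $[\gamma/2,\infty)$. Thus $z(\lambda)$ is real analytic on $(-\infty,\gamma/2)$, with derivative at least 1. The Stieltjes transform of $\mu$ then extends, with real values, across the image of this half-line. So $\mu$ has no mass there. In particular $z_*=z(\gamma/4)$ lies to the left of the support of $\mu$, and $\Gamma(z_*)=\gamma/4$.

There are three cases.

- If $z_*\le1/2$, then $\sup_{z\le1/2}\Gamma\ge\gamma/4\ge3\kappa$.
- If $1/2<z_*\le z_0$, concavity gives $\Gamma(1/2)\ge\gamma/(8z_0)-\kappa=3\kappa$.
- If $z_*>z_0$, then $\Gamma'\ge3/4$ on $[0,1/2]$, so $\Gamma(1/2)\ge3/8-\kappa\ge3\kappa$.

Each case contradicts the bound $\frac52\kappa$, and (6.3) is proved.

Up to an error $O(1/N)$, the normalized trace in (6.3) is an $O(1/N)$-Lipschitz function of standard Gaussian variables. It therefore exceeds $\theta_0/2$ with probability at least $1-e^{-c_2N^2}$. A union bound over a fine grid shows that it is positive whenever $\Gamma^*(m,d(m))<2\kappa$. This proves (ii). ∎

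From now on we work on the event of Lemma 6. Let $m$ be a stationary point with $\nabla^2F(m)\succeq\gamma$. Put $\omega=\kappa/(\Lambda+C_0)$ and $\kappa'=\gamma\omega/16$. Call a vector $\Delta\ne0$ *soft* if $m+\Delta$ lies in the cube and

$$F(m+\Delta)-F(m)\le\kappa'|\Delta|^2 .$$

**Lemma 7.** *There are constants $\tau,t_0,\theta>0$ and $J$, independent of $m$, with the following properties.*

*(i) Every soft vector has a coordinate larger than $\tau$ in modulus.*

*(ii) There are no soft vectors $\Delta_1,\dots,\Delta_J$ with $|\Delta_1|\le t_0\sqrt N$ and $|\Delta_{j+1}|\le\theta|\Delta_j|$ for all $j<J$.*

*Proof.* Write $d=d(m)$ and $B=\mathcal H(m,d)$, so that $\gamma/2\preceq B\preceq\Lambda+C_0$. Choose $\tau$ such that $C_0\tau\le\kappa'$, and such that moving $m_i$ by at most $\tau$ changes $d_i$ by at most $\kappa'$. To $\Delta$ associate the vector

$$y_i=\sqrt{d_i-1}\ \Delta_i\,\mathbf 1\{|\Delta_i|>\tau\}.$$

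Suppose that $|\Delta|\le\tau\sqrt N$. Since $\varphi''\ge1$ everywhere, Taylor's formula with integral remainder gives

$$2\big[F(m+\Delta)-F(m)\big]\ge\Delta^TB\Delta-|y|^2-2\kappa'|\Delta|^2 .$$

If $\Delta$ is soft, it follows that

$$|y|^2\ge(1-\omega/2)\,\Delta^TB\Delta\ge\tfrac\gamma4|\Delta|^2.\tag{6.4}$$

If all coordinates of $\Delta$ were at most $\tau$ in modulus, (6.4) would apply with $y=0$. This proves (i).

For (ii), take $t_0\le\tau$ and $\theta\le1/2$, and suppose that such a sequence exists. Let $y_j$ be the associated vectors, and let $T_j$ be the set of sites where $\Delta_j$ exceeds $\tau$ in modulus. Then $|T_j|\le|\Delta_j|^2/\tau^2$, so the union $T$ has at most $2t_0^2N/\tau^2$ sites.

Let $d'$ equal 1 on $T$ and $d$ elsewhere, and put $P=\text{diag}(d-d')$. By Lemma 6(ii), for $t_0$ small,

$$\Gamma^*(m,d')\ge2\kappa-2\bar w|T|/N\ge\tfrac32\kappa .$$

By Lemma 6(i), $B-P$ has at most $k_0$ eigenvalues below $\kappa$. Hence $P\preceq(1-\omega)B$ on a subspace of codimension at most $k_0$. The matrix $R=P^{1/2}B^{-1}P^{1/2}$ has the same spectrum as $B^{-1/2}PB^{-1/2}$, so at most $k_0$ of its eigenvalues exceed $1-\omega$. Let $\Pi$ project on their eigenvectors. Note that $\|R\|\le2\Lambda/\gamma$.

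We have $|y_j|^2=\langle P^{1/2}y_j,\Delta_j\rangle$, and therefore $|y_j|^4\le(y_j^TRy_j)(\Delta_j^TB\Delta_j)$. With (6.4), this gives $y_j^TRy_j\ge(1-\omega/2)|y_j|^2$. The unit vectors $\hat y_j=y_j/|y_j|$ thus satisfy

$$|\Pi\hat y_j|^2\ge\frac{\gamma\omega}{4\Lambda}.\tag{6.5}$$

These vectors are also nearly orthogonal. The coordinates of $y_j$ are at most $2\sqrt\Lambda$ in modulus, so for $j<l$, by (6.4),

$$|\hat y_j\cdot\hat y_l|\le\frac{2\sqrt{\Lambda|T_l|}}{|y_j|}\le\frac{4\theta}\tau\sqrt{\Lambda/\gamma}.$$

Choose $J>8\Lambda k_0/(\gamma\omega)$, and then $\theta$ so that the last bound is at most $1/J$. The Gram matrix of the $\hat y_j$ has norm at most 2. Hence $\sum_j|\Pi\hat y_j|^2\le2k_0$, which contradicts (6.5). ∎

*Proof of Theorem 3.* Given two minima counted by $\mathcal N(\gamma)$, the displacement from the higher to the lower is soft. By Lemma 7(i) they differ by more than $\tau$ in some coordinate.

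Consider those within distance $t\sqrt N$ of a given one. They are determined by their displacements, rounded to multiples of $\tau$. A rounded displacement has at most $4t^2N/\tau^2$ nonzero coordinates, each taking boundedly many values. The number of these minima is therefore at most $e^{\varepsilon(t)N}$, where $\varepsilon(t)\to0$ as $t\to0$.

We choose $J$ scales recursively, starting from $31u_1=t_0$. Given $u_j$, apply Theorem 2 with width $u_j$ and depths $b_j=\kappa'u_j^2/4$ and $b_j/2$. Let $K_j$ and $c_j$ be its constants. Choose $0<t_j\le u_j/2$ with $\varepsilon(t_j)\le\min(\epsilon,c_j)/2$, and put $31u_{j+1}=\theta t_j$.

By Lemma 7(ii), for each minimum $m$ counted by $\mathcal N(\gamma)$, one of the shells

$$t_j\le|\Delta|/\sqrt N\le31u_j,\qquad j=1,\dots,J,$$

contains no soft vector. Assign $m$ to such a $j$. The points of $\mathcal C$ within distance $u_j/2$ of $m/\sqrt N$ then form a well of width $u_j$ and depth $b_j$.

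Suppose that two minima assigned to $j$ give the same bottom. They are within distance $u_j\sqrt N$, and one of the two displacements between them is soft. So they are in fact within distance $t_j\sqrt N$.

Finally, every point of a bottom is a local minimum of $F$ on the cube. It lies in the interior, because $\varphi'$ diverges at $\pm1$. Thus $\mathcal W(u_j,b_j/2)\le\mathcal N$, and

$$\mathcal N(\gamma)\le\sum_{j=1}^Je^{\varepsilon(t_j)N}\,\mathcal W(u_j,b_j)\le\sum_{j=1}^Je^{\varepsilon(t_j)N}\big(K_j+e^{-c_jN}\mathcal N\big).$$

This proves (2.6).

It remains to impose Plefka's condition. For a minimum counted by $\mathcal N(\gamma)$, Lemma 6(ii) gives $\Gamma(z)\ge2\kappa$ at some $z\in[-\bar w,1/2]$. Since $\Gamma(0)\le0$, concavity implies $|\Gamma'(0)|\ge2\kappa/(1+\bar w)$. Also $|\Gamma'(0)-x_P(m)|\le\bar w/\Lambda^2$. Hence $|x_P(m)|\ge\kappa/(1+\bar w)$.

The function $x_P$ is Lipschitz in $m/\sqrt N$. If $t_0$ is small enough, the wells built around minima with $x_P>0$ therefore lie in the invariant set $\{x_P>0\}$. We repeat the argument with Theorem 2 restricted to this set. ∎

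## 7. Conclusions.

In the $p$-spin spherical model the complexity of the minima reaches its maximum where the gap of the Hessian closes [1]. We have shown that this is an instance of a general law. In the four classes of models considered here, a population of stable states which is not bounded grows exponentially when the conditions defining it are slightly relaxed. For smooth spherical models this holds for every index and in every energy window. For the Ising TAP free energy it implies that exponentially numerous minima are almost all marginal, for every finite mixture and every field.

The proof uses the symmetry of the model, the persistence of stable states under small changes of the disorder, and the reversibility of these changes. No determinant appears, so the question of its modulus does not arise. Nor do we assume that the average number of states is typical.

The method does not decide whether a given model has positive complexity, and its constants are far from optimal. It also does not distinguish a spectrum whose edge touches zero, as in the spherical model, from a single soft mode, as predicted for the SK model.
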